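\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\data}{\{(t_i,x_i)\}_{i=1}^n}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Short Proof of Posterior Contraction for Regression on Manifolds via Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Wang and Lerman on Bayesian regression with responses in a compact Riemannian manifold. The theorem says that a discretized Brownian motion prior with sidelength $n^{-1/2+2\epsilon}$ yields the contraction rate $n^{-1/4+\epsilon}$ in every $L_q$ distance, $1\le q<\infty$. We write the posterior as a product of nearest-neighbor factors, bound a single factor from both sides, and show that any run of badly placed knots is unlikely. No sieve and no general contraction theorem is needed. The argument gives a faster rate for the same prior, and gives it in the uniform distance.
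\end{abstract}

\section{Introduction}

Directions, rotations and shapes observed over time lead to regression problems whose responses lie in a manifold. Wang and Lerman~\cite{WL} proposed a Bayesian method for such problems, in which the prior is a Brownian motion sampled on a grid and interpolated by geodesics. Their main result is a rate of posterior contraction in all the $L_q$ distances. Its proof, the only one known to us, uses eleven lemmas to apply the general theorem of Ghosal, Ghosh and van der Vaart~\cite{GGV} to a sieve of H\"older balls.

That general theorem is formulated for distances dominated by the Hellinger distance. In the present model this covers $q\le2$, while larger $q$ calls for a further argument. The difficulty is familiar for real-valued functions, where the general rates of Gin\'e and Nickl~\cite{GN} deteriorate beyond $q=2$. Sharp uniform rates for particular priors were obtained by Castillo~\cite{Castillo}, Hoffmann, Rousseau and Schmidt-Hieber~\cite{HRS}, and Yoo and Ghosal~\cite{YG}, among others. These works deal mainly with wavelet, histogram or spline expansions in a linear space.

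The goal of this paper is to prove the theorem of Wang and Lerman, for all $q$ at once, directly from the formula for the posterior.

\subsection{Setting}\label{sec:setting}

Let $M$ be a compact connected $D$-dimensional Riemannian manifold without boundary. Denote its geodesic distance by $\dist$, its Riemannian measure by $\mu$, and its heat kernel (the transition density of Brownian motion) by $p_s(y,x)$. Fix $\sigma^2>0$ and write
\[
\kappa_y(x)=p_{\sigma^2}(y,x).
\]
The unknown function $f_0:[0,1]\to M$ is Lipschitz with constant $L$. The observations $\data$ are i.i.d., where $t_i$ has density $p(t)$ on $[0,1]$ and $x_i$ given $t_i$ has density $\kappa_{f_0(t_i)}$. Their joint law is $P_0^n$. We assume that $0<m_p\le p(t)\le M_p$, which is a standing assumption of~\cite{WL} (see Section~4.2 there). Errors are measured by
\begin{align*}
d_q(f,f_0)&=\Big(\int_0^1\dist(f(t),f_0(t))^q\,p(t)\,dt\Big)^{1/q},\\
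d_\infty(f,f_0)&=\max_{t\in[0,1]}\dist(f(t),f_0(t)).
\end{align*}

\subsection{Prior and Posterior Distributions}

Let $h=1/m$ for an integer $m\ge2$, and let $I_k=[(k-1)h,kh]$ for $1\le k\le m$. The set $PGF(h)$ consists of the functions $f:[0,1]\to M$ that are minimizing geodesics of constant speed on each $I_k$. We describe such a function by its \emph{knots} $y_k=f(kh)$, $0\le k\le m$. Almost every pair of points is joined by a unique minimizing geodesic, and the choice made for the other pairs plays no role.

Under the discretized Brownian motion (BM) prior $\Pi_h$, the knot $y_0$ has law $\nu=\mu/\mu(M)$, and the knots form a Markov chain with transition density $p_h$. The posterior $\Pi_h(\,\cdot\mid\data)$ therefore has a density with respect to $\nu^{\otimes(m+1)}$ proportional to
\begin{equation}\label{eq:posterior}
\prod_{k=1}^m p_h(y_{k-1},y_k)\ \prod_{i=1}^n\kappa_{f(t_i)}(x_i).
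\end{equation}

\subsection{Main Theorems: Rates of Contraction}

The first statement is Theorem~1.1 of~\cite{WL}. It is asserted there for $q<\infty$ and for suitable constants $A_0$ and $C_0$. Here $q=\infty$ is allowed and the constants are arbitrary.

\begin{theorem}\label{thm:WL}
Assume the setting of Section~\ref{sec:setting}. Fix $0<\epsilon<1/4$ and let $b_n=n^{-1/2+2\epsilon}$, with $1/b_n$ rounded to an integer. Fix any $A_0,C_0>0$ and put $\epsilon_n=\sqrt{b_n/C_0}=O(n^{-1/4+\epsilon})$. Then for every $1\le q\le\infty$,
\[
\Pi_{b_n}\big(f:\ d_q(f,f_0)\ge A_0\epsilon_n\ \big|\ \data\big)\to0
\]
in $P_0^n$-probability as $n\to\infty$.
\end{theorem}

It follows at once from a bound for finite samples.

\begin{theorem}\label{thm:uniform}
Assume the setting of Section~\ref{sec:setting}. Let $h=1/m$ for an integer $2\le m\le\sqrt n$, and put
\[
\rho=\Big(h^2+\frac{\log n}{nh}\Big)^{1/2}.
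\]
There is a constant $C$, depending only on $M,\sigma^2,L,m_p,M_p$, such that with $P_0^n$-probability at least $1-Cn^{-2}$,
\[
\Pi_h\big(f:\ d_\infty(f,f_0)>C\rho\ \big|\ \data\big)\le4n^{-2}.
\]
\end{theorem}

\subsection{Main Contributions}

The main contribution is the proof, which consists of three short lemmas and one conditioning step. The data are examined on only one interval $I_k$ at a time, where the model has the fixed dimension $2D$. This removes the H\"older sieve, its covering numbers, the prior mass of its complement, the Kullback--Leibler neighborhoods and the theorem of~\cite{GGV}. No result of~\cite{WL} is used.

The second contribution is the stronger conclusion. Taking $h$ of order $(\log n/n)^{1/3}$ in Theorem~\ref{thm:uniform} gives the uniform rate $(\log n/n)^{1/3}$, which is the minimax rate for real-valued Lipschitz regression~\cite{Stone}. For the discretized prior, this answers the questions of \cite[Sections~6.2 and~6.3]{WL} on uniform convergence and on a better rate.

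The ingredients have earlier sources. Lemma~\ref{lem:kernel} is the estimate underlying \cite[Lemma~2.1]{WL}. We prove it differently, by embedding $M$ with eigenfunctions, an idea of B\'erard, Besson and Gallot~\cite{BBG} (see \cite{Bates,Portegies} for finitely many eigenfunctions). Bounding likelihood ratios through the Hellinger affinity and a net is classical; see, e.g.,~\cite{WS}. The conditioning step is a one-dimensional form of the argument of Peierls~\cite{Peierls}, and a related argument is used for the recovery of discrete labels in~\cite{GRSY}. Comparing the posterior masses of a bad set and a corrected set, in place of testing, also appears in~\cite{HRS}.

\subsection{Organization of the Paper}

Section~\ref{sec:proof} proves both theorems. Section~\ref{sec:extension} records an extension to other noise distributions, and Section~\ref{sec:conclusion} lists two remaining questions.

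\section{Proof of Theorems~\ref{thm:WL} and~\ref{thm:uniform}}\label{sec:proof}

The letters $c$ and $C$ denote positive constants that depend only on $M,\sigma^2,L,m_p,M_p$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. We use three standard facts about the heat kernel of a compact manifold.
\begin{itemize}
\item[(H1)] For $s>0$, the kernel $p_s$ is smooth and strictly positive \cite[Section~4.1]{Hsu}. Hence $c\le\kappa_y(x)\le C$, and both $\kappa_y(x)$ and $\log\kappa_y(x)$ are $C$-Lipschitz in $y$.
\item[(H2)] If $\Delta\phi=-\lambda\phi$, then $\int\kappa_y\phi\,d\mu=e^{-\lambda\sigma^2/2}\phi(y)$. The eigenfunction expansion of a smooth function converges in every Sobolev norm, and hence in $C^1$. See~\cite{Chavel} for this spectral theory.
\item[(H3)] For $0<s<1$ and $y,z\in M$,
\[
c\,e^{-C\dist(y,z)^2/s}\le p_s(y,z)\le Cs^{-D}.
\]
This is a weak form of the Gaussian bounds; see~\cite{LY} or \cite[Theorem~5.3.4]{Hsu}.
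\end{itemize}

Sections~\ref{sec:kernel} and~\ref{sec:geodesic} give two deterministic estimates. Section~\ref{sec:factor} uses them to bound one factor of the posterior, and Section~\ref{sec:runs} combines the factors.

\subsection{Relation between Points and Noise Densities}\label{sec:kernel}

\begin{lemma}\label{lem:kernel}
For all $y,z\in M$, we have $\int_M(\kappa_y-\kappa_z)^2\,d\mu\asymp\dist(y,z)^2$.
\end{lemma}

\begin{proof}
The upper bound follows from (H1). For the lower bound, take any smooth embedding $\Phi:M\to\R^N$. By compactness, $|\Phi(y)-\Phi(z)|\ge c\dist(y,z)$. This inequality survives, with a smaller $c$, a perturbation of $\Phi$ that is small in $C^1$. By (H2) we may thus assume that the coordinates of $\Phi$ are finite linear combinations of eigenfunctions. Multiplying each coefficient by the corresponding $e^{\lambda\sigma^2/2}$ gives a smooth map $\Psi:M\to\R^N$ with $\Phi(y)=\int\kappa_y\Psi\,d\mu$. Therefore
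\[
c\dist(y,z)\le\Big|\int_M(\kappa_y-\kappa_z)\Psi\,d\mu\Big|\le\|\kappa_y-\kappa_z\|_{2}\,\|\Psi\|_{2}.\qedhere
\]
\end{proof}

\subsection{The Error along One Geodesic}\label{sec:geodesic}

The next lemma compares the mean error on an interval with the errors at its endpoints. It uses only the triangle inequality.

\begin{lemma}\label{lem:geodesic}
Let $f\in PGF(h)$ and let $I=[a,a+h]$ be one of the intervals $I_k$. Put $g(t)=\dist(f(t),f_0(t))$ and $\bar g=h^{-1}\int_Ig$. Then
\begin{equation}\label{eq:max}
\max_Ig\le g(a)+g(a+h)+Lh\qquad\text{and}\qquad\max_Ig\le3\bar g+Lh.
\end{equation}
Consequently,
\begin{equation}\label{eq:equiv}
\frac1h\int_Ig^2\,dt+h^2\ \asymp\ g(a)^2+g(a+h)^2+h^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $r=\dist(f(a),f(a+h))$. On $I$, the function $g$ is Lipschitz with constant $(r+Lh)/h$. Hence $\max_Ig$ exceeds each of $\frac12(g(a)+g(a+h))$ and $\bar g$ by at most $\frac12(r+Lh)$. The first bound in~\eqref{eq:max} now follows from $r\le g(a)+g(a+h)+Lh$. Since $f$ is minimizing, for $t\in[a,a+h/2]$ we also have
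\[
r/2=\dist(f(t),f(t+h/2))\le g(t)+g(t+h/2)+Lh/2.
\]
Averaging over these $t$ gives $r\le4\bar g+Lh$, and so the second bound. Finally, \eqref{eq:equiv} follows from~\eqref{eq:max} and $\bar g^2\le h^{-1}\int_Ig^2\le\max_Ig^2$.
\end{proof}

\subsection{Bounds on One Factor of the Posterior}\label{sec:factor}

Let $h$ and $\rho$ be as in Theorem~\ref{thm:uniform}, and put
\[
\beta=nh\rho^2=nh^3+\log n,\qquad u_k=\frac{\dist(y_k,f_0(kh))^2}{\rho^2}.
\]
Define also
\[
\Lambda_k(f)=\sum_{i:\,t_i\in I_k}\log\frac{\kappa_{f_0(t_i)}(x_i)}{\kappa_{f(t_i)}(x_i)},\qquad
H_k=\frac{\Lambda_k(f)-\log p_h(y_{k-1},y_k)}{\beta}.
\]
Given the data, $H_k$ depends only on $y_{k-1}$ and $y_k$. Almost surely no $t_i$ is a grid point, so by~\eqref{eq:posterior} the posterior density is proportional to
\begin{equation}\label{eq:gibbs}
\exp\big(-\beta(H_1+\dots+H_m)\big).
\end{equation}

\begin{lemma}\label{lem:factor}
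There is a constant $A\ge1$, depending only on $M,\sigma^2,L,m_p,M_p$, such that with $P_0^n$-probability at least $1-Cn^{-2}$,
\begin{equation}\label{eq:factor}
A^{-1}(u_{k-1}+u_k)-A\ \le\ H_k\ \le\ A(u_{k-1}+u_k+1)
\end{equation}
for all $1\le k\le m$ and all $f\in PGF(h)$.
\end{lemma}

\begin{proof}
First fix $k$ and a continuous curve $f:I_k\to M$, and put
\[
R_k(f)=n\int_{I_k}\dist(f(t),f_0(t))^2\,dt.
\]
The observations are independent, and $\kappa$ and $p(t)$ are bounded above and below. Lemma~\ref{lem:kernel} therefore gives
\begin{align*}
\E\,e^{-\Lambda_k(f)/2}&=\Big(1-\frac12\int_{I_k}\!\int_M\big(\sqrt{\kappa_{f(t)}}-\sqrt{\kappa_{f_0(t)}}\,\big)^2d\mu\;p(t)\,dt\Big)^n\le e^{-cR_k(f)},\\
\E\,e^{\Lambda_k(f)}&=\Big(1+\int_{I_k}\!\int_M\frac{(\kappa_{f(t)}-\kappa_{f_0(t)})^2}{\kappa_{f(t)}}\,d\mu\;p(t)\,dt\Big)^n\le e^{CR_k(f)}.
\end{align*}
By Markov's inequality, outside an event of probability at most $2n^{-2D-3}$,
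\begin{equation}\label{eq:likelihood}
cR_k(f)-C\log n\le\Lambda_k(f)\le CR_k(f)+C\log n.
\end{equation}

Next we make~\eqref{eq:likelihood} uniform. After $I_k$ is rescaled to $[0,1]$, each minimizing geodesic has the form $s\mapsto\exp_y(sv)$ with $|v|\le\operatorname{diam}M$. These pairs $(y,v)$ form a compact subset of the $2D$-dimensional manifold $TM$, and $\exp$ is smooth. Grids in finitely many charts thus give at most $Cn^{2D}$ curves such that every minimizing geodesic is uniformly within $1/n$ of one of them. With probability at least $1-Cn^{-2}$, the bound~\eqref{eq:likelihood} holds for all these curves and all $m\le n$ values of $k$. Moving a curve uniformly by $1/n$ changes $R_k$ by at most $C$, and by (H1) the same is true of $\Lambda_k$. On this event, \eqref{eq:likelihood} therefore holds with a larger $C$ for all $k$ and all $f\in PGF(h)$.

It remains to pass to the knots. Multiplying~\eqref{eq:equiv} by $nh$ and adding $\log n$ gives
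\begin{equation}\label{eq:R}
R_k(f)+\beta\asymp\beta(u_{k-1}+u_k+1).
\end{equation}
Since $1/h\le nh$, the triangle inequality gives
\[
\dist(y_{k-1},y_k)^2/h\le3nh\,(\rho^2u_{k-1}+\rho^2u_k+L^2h^2)\le C\beta(u_{k-1}+u_k+1).
\]
Hence, by (H3),
\begin{equation}\label{eq:prior}
-C\log n\le-\log p_h(y_{k-1},y_k)\le C\beta(u_{k-1}+u_k+1).
\end{equation}
Adding~\eqref{eq:likelihood} and~\eqref{eq:prior}, and using~\eqref{eq:R} and $\log n\le\beta$, we obtain~\eqref{eq:factor}.
\end{proof}

\subsection{Conclusion of Theorem~\ref{thm:uniform}}\label{sec:runs}

A ball of radius $\rho\ge n^{-1/2}$ has $\nu$-measure at least $cn^{-D/2}$, and $\beta\ge\log n$. After enlarging the constant $A$, which preserves~\eqref{eq:factor}, we thus have
\begin{equation}\label{eq:volume}
\nu\{y_j:\ u_j\le1\}\ge e^{-A\beta},\qquad0\le j\le m.
\end{equation}
Fix data for which~\eqref{eq:factor} holds, and put $K=10A^2$.

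Let $J\subset\{0,\dots,m\}$ be a set of $\ell\ge1$ consecutive indices. Its \emph{neighbors} are the indices of $\{0,\dots,m\}\setminus J$ adjacent to $J$, so there are at most two. Define the event
\[
B_J=\Big\{\sum_{j\in J}u_j\ge K\ell+K^2,\ \text{ and }u_j\le K\text{ for each neighbor $j$ of $J$}\Big\}.
\]
If $u_k>K^2+K$ for some $k$, then some $B_J$ occurs: take for $J$ the maximal run of indices containing $k$ on which $u_j>K$.

To bound the posterior probability of $B_J$, condition on the knots outside $J$. We may assume that $u_j\le K$ at the neighbors, since otherwise $B_J$ has conditional probability zero. By~\eqref{eq:gibbs}, the conditional density of $(y_j)_{j\in J}$ with respect to the probability measure $\nu^{\otimes\ell}$ is proportional to $e^{-\beta H_J}$, where $H_J$ is the sum of those $H_k$ with $k-1\in J$ or $k\in J$. This sum has at most $2\ell$ terms. Each index of $J$ appears in one or two of them, and each neighbor appears in one. So~\eqref{eq:factor} gives
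\begin{align*}
H_J&\ge A^{-1}(K\ell+K^2)-2A\ell=8A\ell+10AK&&\text{on }B_J,\\
H_J&\le A(2\ell+2K+2\ell)=4A\ell+2AK&&\text{if }u_j\le1\text{ for all }j\in J.
\end{align*}
By~\eqref{eq:volume}, the second set has $\nu^{\otimes\ell}$-measure at least $e^{-A\beta\ell}$. The conditional probability of $B_J$ is therefore
\[
\frac{\int_{B_J}e^{-\beta H_J}\,d\nu^{\otimes\ell}}{\int e^{-\beta H_J}\,d\nu^{\otimes\ell}}
\le\frac{e^{-\beta(8A\ell+10AK)}}{e^{-A\beta\ell}\,e^{-\beta(4A\ell+2AK)}}
\le e^{-3\beta}\le n^{-3}.
\]
Averaging over the outside knots gives the same bound for the posterior probability of $B_J$.

There are at most $(m+1)^2\le4n$ sets $J$. With posterior probability at least $1-4n^{-2}$, we thus have $u_k\le K^2+K$ for all $k$. The first bound in~\eqref{eq:max} then yields
\[
d_\infty(f,f_0)\le2(K+1)\rho+Lh\le(2K+2+L)\rho.
\]
This proves Theorem~\ref{thm:uniform}.\qed

\subsection{Conclusion of Theorem~\ref{thm:WL}}

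Since $0<\epsilon<1/4$, Theorem~\ref{thm:uniform} applies with $h=b_n$ for all large $n$, and
\[
\frac{\rho^2}{b_n}=b_n+\frac{\log n}{nb_n^2}=O\big(n^{-1/2+2\epsilon}+n^{-4\epsilon}\log n\big)\to0.
\]
Thus $C\rho<A_0\epsilon_n$ for large $n$. As $d_q\le d_\infty$, Theorem~\ref{thm:WL} follows.\qed

\section{Extension to Other Noise Distributions}\label{sec:extension}

The proof uses only that the density $\kappa_y(x)$ is smooth and positive on $M\times M$, and that integration against it multiplies each eigenfunction by a nonzero number. Both theorems therefore remain true if the data and the likelihood use any other kernel with these properties. One example is a mixture of the kernels $p_s$ over a compact range of times $s>0$, which is the density considered in \cite[Section~4.1]{WL}.

\section{Conclusion}\label{sec:conclusion}

The contraction of the posterior under the discretized BM prior follows from the bound~\eqref{eq:factor} on a single interval, together with the Markov property of the knots. We close with two questions that this argument leaves open.

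\subsection{Finer Grids and the Continuous BM Prior}

The condition $h\ge n^{-1/2}$ ensures in~\eqref{eq:prior} that the prior does not outweigh the data on an interval. It would be interesting to find uniform rates for finer grids and for the continuous BM prior. The latter is the subject of a separate weak consistency statement, \cite[Theorem~1.2]{WL}, and is not treated here.

\subsection{Adaptive Choice of the Sidelength}

The choice $h\asymp(\log n/n)^{1/3}$ is tuned to Lipschitz functions. We do not know which uniform rates are attained when $h$ is itself given a prior.

\begin{thebibliography}{99}

\bibitem{Bates} J.~Bates. The embedding dimension of Laplacian eigenfunction maps. \emph{Appl. Comput. Harmon. Anal.}, 37:516--530, 2014.

\bibitem{BBG} P.~B\'erard, G.~Besson and S.~Gallot. Embedding Riemannian manifolds by their heat kernel. \emph{Geom. Funct. Anal.}, 4:373--398, 1994.

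\bibitem{Castillo} I.~Castillo. On Bayesian supremum norm contraction rates. \emph{Ann. Statist.}, 42:2058--2091, 2014.

\bibitem{Chavel} I.~Chavel. \emph{Eigenvalues in Riemannian Geometry}. Academic Press, 1984.

\bibitem{GGV} S.~Ghosal, J.~K. Ghosh and A.~W. van der Vaart. Convergence rates of posterior distributions. \emph{Ann. Statist.}, 28:500--531, 2000.

\bibitem{GN} E.~Gin\'e and R.~Nickl. Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. \emph{Ann. Statist.}, 39:2883--2911, 2011.

\bibitem{GRSY} A.~Globerson, T.~Roughgarden, D.~Sontag and C.~Yildirim. Tight error bounds for structured prediction. arXiv:1409.5834, 2014.

\bibitem{HRS} M.~Hoffmann, J.~Rousseau and J.~Schmidt-Hieber. On adaptive posterior concentration rates. \emph{Ann. Statist.}, 43:2259--2295, 2015.

\bibitem{Hsu} E.~P. Hsu. \emph{Stochastic Analysis on Manifolds}. American Mathematical Society, 2002.

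\bibitem{LY} P.~Li and S.-T. Yau. On the parabolic kernel of the Schr\"odinger operator. \emph{Acta Math.}, 156:153--201, 1986.

\bibitem{Peierls} R.~Peierls. On Ising's model of ferromagnetism. \emph{Proc. Cambridge Philos. Soc.}, 32:477--481, 1936.

\bibitem{Portegies} J.~W. Portegies. Embeddings of Riemannian manifolds with heat kernels and eigenfunctions. \emph{Comm. Pure Appl. Math.}, 69:478--518, 2016.

\bibitem{Stone} C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10:1040--1053, 1982.

\bibitem{WL} X.~Wang and G.~Lerman. Nonparametric Bayesian regression on manifolds via Brownian motion. arXiv:1507.06710, 2015.

\bibitem{WS} W.~H. Wong and X.~Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.}, 23:339--362, 1995.

\bibitem{YG} W.~W. Yoo and S.~Ghosal. Supremum norm posterior contraction and credible sets for nonparametric multivariate regression. \emph{Ann. Statist.}, 44:1069--1102, 2016.

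\end{thebibliography}
\end{document}
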